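\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\title{Pathwise and Risk-Averse Entropy Reduction in Adaptive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Search with noisy sensors is often posed as minimization of the expected posterior entropy of an object's location. The optimal value is known, but it does not say how much entropy a particular run will remove. In this paper, we determine how far that result can be strengthened, for sensors with finite output alphabets, unrestricted sensing regions, and a bounded prior density on a compact domain. For $M$ conditionally independent Boolean sensors with binary outputs, we construct a policy that is optimal in expectation and whose posterior entropy exceeds the optimal expected value by at most $M$ nats, at every stage and on every measurement sequence. For a single asymmetric sensor of this kind, no non-adaptive policy can guarantee even the same rate. For Boolean sensors with larger alphabets, we find the best guarantee to within $M$ nats, and the optimal exponent for the probability of falling short of any higher rate. For an arbitrary multi-region sensor, we give a single-letter formula for the optimal rate under every risk-averse exponential criterion, including the worst case. The formula involves R\'enyi entropies of all orders above one. It decouples across Boolean sensors, and an example shows that this can fail once a sensor has three regions.
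\end{abstract}

\section{Introduction}

A sensing system that searches for an object usually has a fixed number of measurements, after which someone must act on the posterior distribution. That user sees a single run. It therefore matters whether the uncertainty that a policy removes on average is also removed on the run at hand.

Classical search theory allocates effort in advance for a sensor that can miss the object \cite{Stone}. Feedback strategies for noisy queries go back to Horstein \cite{Horstein}. Jedynak et al.\ \cite{JFS} took the expected posterior entropy as the objective, and proved that the best reduction per stage for a Boolean sensor is the capacity $\varphi^*$ of its error channel. Sznitman et al.\ \cite{Sznitman} added costly precision modes, and Tsiligkaridis et al.\ \cite{TSH} treated teams of sensors. Our starting point is the work of Ding and Casta\~n\'on \cite{DC}, who solved the problem for multi-region sensors and showed that the solution for a Boolean team decouples into single-sensor problems. They point out that many partitions are optimal at each stage. In their simulations, the entropy falls linearly on average while the individual trajectories scatter around that line.

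The distribution of the posterior entropy has been studied for particular policies. Under the non-adaptive dyadic policy of \cite{JFS} with a uniform prior, the reduction is a sum of independent terms. These terms are constant for binary symmetric errors, but random in general. Han et al.\ \cite{Han} proved asymptotic normality for a multi-object version of that policy. Other work bounds the probability of a localization error \cite{KSJ,ZH}, recently through the information accumulated along a path \cite{Tsil}. Worst-case analyses of search with lies limit the number of wrong answers (see \cite{DFKM} and its references). We know of no earlier work that optimizes the worst case, or the exponential moments, of the posterior Shannon entropy over all policies.

In this paper, we solve these problems for finite output alphabets and bounded priors on a compact domain, with arbitrary measurable sensing regions. For a multi-region sensor, we find the optimal asymptotic rate at every level of risk aversion, up to and including the worst case. Each R\'enyi entropy of order at least one gives a bound on this rate, and we prove that the best of these bounds is attained.

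For $M$ conditionally independent Boolean sensors, we determine the worst-case value at every horizon to within $M$ nats. When the outputs are binary, the value function of \cite{DC} turns out to be attainable, up to this constant, on every measurement sequence. Feedback is not needed for the expected entropy, but we show that it is needed here for every asymmetric binary-output sensor. We also obtain the optimal tail exponent for Boolean teams, and extend the decoupling results of \cite{DC} to the risk-averse rates. All guarantees concern the Bayes posterior under the given error model. They do not assert that the posterior is concentrated near the true location when the errors are adversarial.

Several tools are borrowed. The exponential criterion is that of Howard and Matheson \cite{HM}. Our Boolean converse changes the channel, in the manner of Haroutunian \cite{Har}, and its one-stage form is the duality between exponential hedging and martingale measures \cite{Frit}. Our policies keep a reusable reserve of spread in the log-posterior, an idea suggested by catalytic stochastic dominance \cite{AN,MPST}. Lemma~\ref{lem:dom} is a quantitative variant of a result of Aubrun and Nechita \cite{AN}. We control all R\'enyi orders at once by Blackwell's approachability argument \cite{Blackwell}, run with exponential weights \cite{FS}.

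Section~\ref{sec:multi} treats the multi-region sensor, Section~\ref{sec:bool} Boolean teams, and Section~\ref{sec:prec} sequential sensing and precision modes. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Risk-Averse Multi-Region Search}\label{sec:multi}

\subsection{The Multi-Region Model}

The object is at a point $X$ of a compact set $\mathcal X\subset\mathbb R^d$, with a bounded prior density $p_0$. A sensing mode is a measurable partition $A^{(1)},\dots,A^{(K)}$ of $\mathcal X$. The label $Z$ equals $k$ when $X\in A^{(k)}$. The sensor then returns $Y=y$ with probability $f_k(y)$, independently of everything else. The alphabet $\mathcal Y$ is finite, and each $y$ has $f_k(y)>0$ for some $k$. A policy chooses each sensing mode as a function of the earlier measurements. We consider only measurement sequences of positive probability, which we call \emph{possible}. Logarithms are natural, and $D$ denotes relative entropy.

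Let $p_n$ be the posterior density after $n$ stages. The \emph{operating point} of a sensing mode is the law $u$ of $Z$ under $p_n$. Put
\[
\eta_u(y)=\sum_k u_kf_k(y),\qquad i_u(k;y)=\ln\frac{f_k(y)}{\eta_u(y)},\qquad \varphi(u;f)=E\,i_u(Z;Y).
\]
Bayes' rule reads
\begin{equation}\label{eq:bayes}
\ln p_{n+1}(x)=\ln p_n(x)+i_u(k;y),\qquad x\in A^{(k)}.
\end{equation}
With $H(p)=-\int p\ln p$, the entropy reduction after $n$ stages is the random variable
\[
L_n=H(p_0)-H(p_n).
\]
By \cite{DC}, the largest value of $EL_N$ is $N\varphi^*$, where $\varphi^*=\max_u\varphi(u;f)$. It is attained by any policy whose operating point always maximizes $\varphi$.

For a random variable $F$, let
\[
\kappa_t(F)=t^{-1}\ln Ee^{tF},
\]
where $\kappa_0$ is the mean and $\kappa_{\pm\infty}$ are the essential supremum and infimum. This quantity is monotone in $F$ and in $t$, and additive over independent summands. For bounded $F$ it is continuous in $t\in[-\infty,\infty]$. Its conditional version obeys the tower rule $\kappa_t(F)=\kappa_t(\kappa_t(F\mid\mathcal G))$. On a finite probability space with law $P$, and for $t>0$,
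\begin{equation}\label{eq:var}
\kappa_t(F)=\max_{P'\ll P}\{E_{P'}F-t^{-1}D(P'\|P)\},\qquad
\kappa_{-t}(F)=\min_{P'\ll P}\{E_{P'}F+t^{-1}D(P'\|P)\}.
\end{equation}
Here $1/\infty=0$, and for finite $t$ the optimizers are $P'\propto e^{\pm tF}P$.

For a risk aversion $\theta\in(0,\infty]$, our objective is
\[
V_N(\theta)=\sup_{\text{policies}}\kappa_{-\theta}(L_N).
\]
For finite $\theta$ this amounts to minimizing $Ee^{\theta H(p_N)}$. The value $V_N(\infty)$ is the largest reduction that can be guaranteed on all possible measurement sequences.

\subsection{Lower Bounds on the Posterior Entropy}

Given an operating point $u$, a vector $h\in\mathbb R^K$ and $\beta\in[0,\infty)$, let $Z\sim u$ and $Y\sim f_Z$, and define
\begin{equation}\label{eq:g}
g_\beta(y)=\kappa_\beta\big(h_Z+i_u(Z;Y)\,\big|\,Y=y\big)-\kappa_\beta(h_Z),\qquad
\rho_\beta(\theta)=\sup_{u,h}\kappa_{-\theta}\big(g_\beta(Y)\big).
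\end{equation}
Since $Eg_0(Y)=\varphi(u;f)$, we have $\rho_0(\theta)\le\varphi^*$. For $\beta>0$,
\begin{equation}\label{eq:gw}
e^{\beta g_\beta(y)}=\sum_k w_k\,e^{(1+\beta)i_u(k;y)},\qquad w_k=\frac{u_ke^{\beta h_k}}{\sum_j u_je^{\beta h_j}}.
\end{equation}
The R\'enyi entropy of order $1+\beta$ is $H_{1+\beta}(p)=-\kappa_\beta(\ln p(X))$, where $X\sim p$. It satisfies $H_{1+\beta}\le H_1=H$.

\begin{proposition}[R\'enyi Bounds]\label{prop:conv}
Fix $\beta\in[0,\infty)$. For every posterior $p_n$ and every sensing mode, with operating point $u$, there is a vector $h$ such that $H_{1+\beta}(p_n)-H_{1+\beta}(p_{n+1})=g_\beta(Y_{n+1})$. Consequently,
\[
V_N(\theta)\le N\rho_\beta(\theta)+H(p_0)-H_{1+\beta}(p_0).
\]
\end{proposition}

For $\beta=0$, the entry $h_k$ is the mean log-density in region $k$. It has no effect on the expected reduction. It does decide which measurements remove more entropy and which remove less, and our policies use this freedom.

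\subsection{Asymptotically Optimal Policies}

\begin{proposition}[Optimal Risk-Averse Rate]\label{prop:main}
For every multi-region sensor and every $\theta\in(0,\infty]$,
\[
\lim_{N\to\infty}\frac{V_N(\theta)}N=\rho(\theta):=\inf_{0\le\beta<\infty}\rho_\beta(\theta).
\]
\end{proposition}

The difficulty is that a policy cannot choose $h$ freely. A flat posterior, for instance, allows only constant $h$. The log-posterior must keep enough spread, even after unlikely measurements. We arrange this in four steps, the first of which removes the prior.

\begin{lemma}\label{lem:U}
There is a measurable map $U:\mathcal X\to[0,1]$ such that, under $p_0$, $U(X)$ is uniform and $E[\ln p_0(X)\mid U(X)]=-H(p_0)$.
\end{lemma}

Our policies use only regions that are preimages under $U$ of finite unions of intervals. Then $p_n/p_0$ is a step function of $U$. Define the \emph{score} as the finitely valued random variable $\xi_n=\ln(p_n(X)/p_0(X))$, with $X\sim p_n$. Lemma~\ref{lem:U} gives $\int p_n\ln p_0=-H(p_0)$. Hence, for each measurement sequence,
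\begin{equation}\label{eq:score}
\xi_0=0,\qquad L_n=E\xi_n .
\end{equation}

For integrable $F$ and $G$, write $F\succeq G$ if $E(F-t)_+\ge E(G-t)_+$ for all real $t$. This is the increasing convex order. It is preserved by independent sums, and it implies $EF\ge EG$ and $\sup F\ge\sup G$, where $\sup$ is the essential supremum. By Strassen's theorem \cite{Strassen}, it holds exactly when there is a coupling with $E[F\mid G]\ge G$.

\begin{definition}[Token]
A token is a random pair $(T,Z)$, where $T$ is integrable and bounded above and $Z$ is a label. Let $u$ be the law of $Z$ and, given $(T,Z)$, draw $Y$ from $f_Z$. We write $T^y$ for a variable with the conditional law of $T+i_u(Z;Y)$ given $Y=y$.
\end{definition}

\begin{lemma}[Using a Token]\label{lem:use}
Suppose that $\xi_n\succeq R+T$, where $R$ is integrable and independent of the token $(T,Z)$. Then there is a sensing mode, whose operating point is the law of $Z$, such that $\xi_{n+1}\succeq R+T^y$ after every possible measurement $y$. Here $R$ and $T^y$ are independent.
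\end{lemma}

For a finitely valued token, define the \emph{gain} $G_\beta(y)=\kappa_\beta(T^y)-\kappa_\beta(T)$ for $\beta\in[0,\infty]$. The next lemma says that any weighted average of the orders can be served by one token.

\begin{lemma}[Choosing a Token]\label{lem:choose}
For every probability measure $\lambda$ on $[0,\infty]$ and every $\epsilon>0$, some finitely valued token satisfies
\begin{equation}\label{eq:good}
\kappa_{-\theta}\Big(\int G_\beta(Y)\,\lambda(d\beta)\Big)>\rho(\theta)-\epsilon .
\end{equation}
\end{lemma}

Finally, if no order has fallen behind, used tokens can be exchanged for fresh ones at a small cost.

\begin{lemma}[Renewing the Tokens]\label{lem:dom}
Let $S$ and $S'$ each be a sum of $j$ independent finitely valued variables, each of which lies in an interval of length $b>0$. If $\kappa_\beta(S')\ge\kappa_\beta(S)$ for all $\beta\in[0,\infty]$, then $S'+4b\sqrt j\succeq S$.
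\end{lemma}

The policy for Proposition~\ref{prop:main} works in blocks. At each stage it puts weight on the orders that have gained least so far, and uses a token suited to those weights. At the end of each block it renews its tokens.

\section{Risk-Averse Boolean Multi-Sensor Search}\label{sec:bool}

\subsection{The Boolean Team Model}

A Boolean sensor has the two labels $0$ and $1$. We consider $M\ge1$ such sensors, with error models $f^{(m)}$, that measure simultaneously and have conditionally independent errors. As in \cite{DC}, the team is a $2^M$-region sensor whose error model is the product $q$ of the $f^{(m)}$. Its capacity $\varphi^*$ is the sum of the individual capacities, and it is attained at the product of the individual optimal operating points.

For any error model $f$, let $\mathcal F(f)$ be the set of error models of the form
\[
f'_k(y)=\mu(y)f_k(y),\qquad \mu\ge0,\qquad \sum_y f'_k(y)=1\ \text{ for all }k.
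\]
This set is compact and convex. Its members have the same likelihood ratios as $f$, so they produce the same posteriors, but with different probabilities. Write $D(f'\|f\mid u)=\sum_ku_kD(f'_k\|f_k)$. The output law under $f'$ is $\eta'=\mu\eta_u$, and for every $h$,
\begin{equation}\label{eq:change}
E_{\eta'}\,g_0(Y)=\varphi(u;f'),\qquad D(\eta'\|\eta_u)=D(f'\|f\mid u).
\end{equation}
The terms in $h$ cancel because $Z$ still has law $u$ under $f'$.

\subsection{Guarantees on Every Measurement Sequence}

Each Boolean sensor $f$ has a least informative version $f^\circ\in\mathcal F(f)$, defined as follows. If $f_0(y)=f_1(y)$ for some $y$, then $f^\circ$ always outputs that $y$. Otherwise, let $y_-$ be an output with the largest ratio $f_1/f_0$ below $1$, and $y_+$ an output with the smallest ratio above $1$, possibly infinite. The vector $(1,1)$ is a positive combination of the two vectors $(f_0(y_\pm),f_1(y_\pm))$. So exactly one member of $\mathcal F(f)$ is supported on $\{y_-,y_+\}$, and we call it $f^\circ$.

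Let $\varphi^\circ$ be the sum of the capacities of the models $f^{(m)\circ}$.

\begin{proposition}[Pathwise Value]\label{prop:path}
For a team of $M$ Boolean sensors and every $N$,
\[
N\varphi^\circ-M\le V_N(\infty)\le N\varphi^\circ,
\]
and one policy gives the lower bound for all $N$. If every sensor has binary outputs, then $\varphi^\circ=\varphi^*$. In that case the policy also minimizes $EH(p_n)$ for all $n$, and
\[
H(p_n)\le H(p_0)-n\varphi^*+M
\]
for all $n$ and all possible measurement sequences.
\end{proposition}

The policy uses one explicit token per sensor. When $f^\circ$ has two outputs, let $u$ be its optimal operating point, and let $a_\pm=P(Z=1\mid Y=y_\pm)$. Take $Z\sim u$ and an independent $\zeta$ uniform on $[a_-,a_+]$, and set
\begin{equation}\label{eq:token}
T=\begin{cases}\ln(\zeta/u_1)&\text{if }Z=0,\\ \ln((1-\zeta)/u_0)&\text{if }Z=1.\end{cases}
\end{equation}
For this token, $T^{y_-}$ and $T^{y_+}$ have the same law. As a result, it can be renewed after every stage at no cost.

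A policy is \emph{non-adaptive} if its regions are fixed in advance. Such a policy can be optimal in expectation \cite{JFS}, but in general it cannot give the guarantee above.

\begin{proposition}[Feedback Is Necessary]\label{prop:nonad}
Consider one Boolean sensor with outputs $\{0,1\}$, with $f_0\ne f_1$ and $f_0(1)\ne f_1(0)$. There is $\delta>0$, depending only on $f$, such that for every $N$, every non-adaptive policy has a possible measurement sequence with
\[
L_N\le N(\varphi^*-\delta)+H(p_0)+\ln\sup p_0 .
\]
\end{proposition}

\subsection{Risk-Averse Rates and Tail Probabilities}

For Boolean sensors, the R\'enyi orders drop out of Proposition~\ref{prop:main}. Define
\begin{equation}\label{eq:psi}
\psi(\theta;f)=\min_{f'\in\mathcal F(f)}\max_u\big\{\varphi(u;f')+\theta^{-1}D(f'\|f\mid u)\big\}.
\end{equation}
This is a convex program with one variable for each output.

\begin{proposition}[Decoupling]\label{prop:bool}
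For a team of Boolean sensors and every $\theta\in(0,\infty]$,
\[
\rho(\theta)=\rho_0(\theta)=\sum_{m=1}^M\psi(\theta;f^{(m)}).
\]
\end{proposition}

By Proposition~\ref{prop:path}, the event $L_N\le Nr$ can be made impossible for large $N$ when $r<\varphi^\circ$. Above that rate, its probability has the following optimal exponent.

\begin{proposition}[Tail Exponent]\label{prop:tail}
For a team of Boolean sensors and every $r>\varphi^\circ$,
\[
\lim_{N\to\infty}-\frac1N\ln\inf_{\text{policies}}P(L_N\le Nr)=\mathcal E(r):=\sup_{0<\theta<\infty}\theta\,(\rho(\theta)-r)<\infty .
\]
\end{proposition}

\section{Sequential Sensing and Precision Modes}\label{sec:prec}

Two variants of the Boolean problem are studied in \cite{DC}. In sequential sensing, the sensors take turns within a stage, and each sees the earlier measurements. With precision modes, sensor $m$ also chooses one of finitely many error models $f^{(m,l)}$ at each stage, at a cost $\gamma W^{(m)}(l)$. The objective is then $\kappa_{-\theta}$ of $L_N$ minus the total cost.

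\begin{corollary}\label{cor:prec}
For Boolean sensors with precision modes and every $\theta\in(0,\infty]$, the optimal asymptotic value per stage is
\[
\sum_{m=1}^M\max_l\big\{\psi(\theta;f^{(m,l)})-\gamma W^{(m)}(l)\big\},
\]
under both joint and sequential sensing.
\end{corollary}

Thus, as in the risk-neutral problem, each sensor can select its precision mode separately and keep it throughout.

\section{Examples}\label{sec:ex}

\subsection{Boolean Sensors}

Consider a sensor with no false alarms that misses the object half of the time, so that $f_0=(1,0)$ and $f_1=(\frac12,\frac12)$. Its optimal operating point has $u_1=2/5$, and $\varphi^*=\ln(5/4)\approx0.223$. With a uniform prior and no detections, the dyadic policy removes only $\frac14\ln\frac58+\frac34\ln\frac54\approx0.050$ nats per stage. The policy of Proposition~\ref{prop:path} has the same expected performance, and it always removes at least $N\ln(5/4)-1$ nats.

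Each of the three ternary sensors simulated in \cite{DC} is a binary symmetric sensor with an added uninformative output. That output has probability $s_m=0.5,\ 0.1,\ 0.3$ respectively, so $\varphi^\circ=0$ and no policy can guarantee any reduction. The members of $\mathcal F(f^{(m)})$ differ only in this probability. Hence \eqref{eq:var} and \eqref{eq:psi} give
\[
\rho(\theta)=-\frac1\theta\sum_{m=1}^3\ln\big(s_m+(1-s_m)e^{-\theta C_m}\big),
\]
where the $C_m$ are the capacities of binary symmetric channels with error probabilities $2/5$, $2/9$ and $1/7$.

\subsection{A Three-Region Sensor}

Let
\[
f_1=(0.5,\,0,\,0.5),\qquad f_2=(0,\,0.5,\,0.5),\qquad f_3=(0.26,\,0.26,\,0.48).
\]
This matrix is invertible, so $\mathcal F(f)=\{f\}$. For every $u$ with positive entries, the matrix $P(Z=k\mid Y=y)$ is also invertible, so some $h$ makes $g_0$ constant. Therefore $\rho_0(\infty)=\varphi^*\ge\frac12\ln2>0.34$.

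However, the third output is always possible, and for it \eqref{eq:gw} gives $g_\beta\le(1+1/\beta)\ln\frac{25}{24}$. Thus $\rho(\infty)<0.041$. The higher orders in Proposition~\ref{prop:main} are needed, and \eqref{eq:psi} does not give the rate for three regions.

Additivity fails as well. Run this sensor jointly with an independent binary symmetric sensor whose error probability lies in $(0,\frac12)$ and whose capacity is $C$. By \eqref{eq:super} in the Appendix, the value of $\rho_\beta(\infty)$ for the pair is at least the sum of the two separate values. For the three-region sensor, continuity of $g_\beta$ in $\beta$ gives $\rho_\beta(\infty)>0.3$ for small $\beta$. For the symmetric sensor, uniform $u$ and $h=0$ give $\rho_\beta(\infty)\ge\kappa_\beta(i_u(Z;Y))$, which equals $C$ at $\beta=0$ and is strictly increasing. The pair therefore guarantees a rate strictly larger than the sum of the two individual rates.

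\section{Conclusion}\label{sec:conc}

We determined how much of the optimal expected entropy reduction survives under risk aversion, for finite alphabets and bounded priors. For Boolean sensors with binary outputs, all of it can be secured on every run, apart from one nat per sensor. For other Boolean sensors, the guarantee is set by the least informative outputs. For multi-region sensors, the optimal rate is the smallest of a family of R\'enyi bounds.

Our policies may use regions with many components, and we have not bounded the cost of computing them. We do not claim that the constant $M$ is the best possible. It remains open whether the worst-case value of a general multi-region sensor stays within a constant of $N\rho(\infty)$, and how the results extend to continuous measurements.

\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop:conv}}
\begin{proof}
For $u_k>0$, let $h_k=\kappa_\beta(\ln p_n(X)\mid Z=k)$. This is finite because $p_n$ is bounded and $\mathcal X$ is compact. The tower rule gives $-H_{1+\beta}(p_n)=\kappa_\beta(h_Z)$. Since $X$ and $Y$ are independent given $Z$, it also gives, with \eqref{eq:bayes},
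\[
-H_{1+\beta}(p_{n+1})=\kappa_\beta(h_Z+i_u(Z;Y)\mid Y=y).
\]
This proves the first claim.

Given the past, each decrement of $H_{1+\beta}$ therefore has $\kappa_{-\theta}$ at most $\rho_\beta(\theta)$. By the tower rule, $\kappa_{-\theta}(H_{1+\beta}(p_0)-H_{1+\beta}(p_N))\le N\rho_\beta(\theta)$. Now use $H(p_N)\ge H_{1+\beta}(p_N)$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:U}}
\begin{proof}
Lyapunov's theorem states that a finite-dimensional nonatomic vector measure has convex range. So every measurable set can be split into two parts that carry equal shares of both $p_0\,dx$ and $p_0\ln p_0\,dx$. Split $\mathcal X$ repeatedly in this way, and let the binary digits of $U(x)$ record the parts containing $x$. Then $P(U\in I)=|I|$ and $E[\ln p_0(X);U\in I]=-H(p_0)|I|$ for all dyadic intervals $I$, and hence for all Borel sets.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:use}}
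\begin{proof}
Couple a copy $\xi$ of $\xi_n$ with $R+T$ by Strassen's theorem. Given $R+T$, draw $(R,T,Z)$ from its conditional law, independently of $\xi$. Then $E[\xi\mid R,T,Z]\ge R+T$.

In the coordinate $U$, each level set of the score is a finite union of intervals, and the posterior is uniform on it. Divide it into $K$ finite unions of intervals in the proportions $P(Z=k\mid\xi)$. Give any fixed label to the set where the posterior vanishes. Under this sensing mode, the score and the label have the joint law of $(\xi,Z)$.

Now draw $Y$ from $f_Z$, given all the other variables. By \eqref{eq:bayes}, the score after measurement $y$ has the law of $\xi+i_u(Z;Y)$ given $Y=y$. Moreover,
\[
E[\xi+i_u(Z;Y)\mid R,T,Z,Y]\ge R+T+i_u(Z;Y),
\]
and $R$ is independent of $(T,Z,Y)$. Condition on $Y=y$ and apply Jensen's inequality.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:choose}}
\begin{proof}
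Suppose first that $\lambda$ is the point mass at $\infty$. Take $T=0$, so that $G_\infty(y)=\max_{k:u_k>0}i_u(k;y)$. By \eqref{eq:gw}, $g_\beta\le(1+1/\beta)G_\infty$. Also, $\kappa_{-\theta}(cF)=c\,\kappa_{-c\theta}(F)\le c\,\kappa_{-\theta}(F)$ for $c\ge1$. Hence $\rho(\theta)\le(1+1/\beta)\sup_u\kappa_{-\theta}(G_\infty(Y))$, and we let $\beta\to\infty$.

In all other cases, the harmonic mean $\bar\beta=1/\int\beta^{-1}d\lambda$ lies in $[0,\infty)$. Choose $u$ and $h$ with $\kappa_{-\theta}(g_{\bar\beta}(Y))>\rho(\theta)-\epsilon/2$, and discard the labels with $u_k=0$.

\emph{A target gain.} For an integer $\nu\ge1$, let
\[
\chi(\beta)=c\,\frac{\tanh(\nu\beta/2)}{\beta},
\]
extended continuously to $[0,\infty]$, with $c$ chosen so that $\int\chi\,d\lambda=1$. By monotone convergence, $c\downarrow\bar\beta$ as $\nu\to\infty$. Fix $\nu$ so that $\kappa_c(h_Z)\le\kappa_{\bar\beta}(h_Z)+\epsilon/4$, and define
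\[
\tilde G_\beta(y)=\kappa_\beta\big(\chi(\beta)h_Z+i_u(Z;Y)\mid Y=y\big)-\kappa_\beta\big(\chi(\beta)h_Z\big).
\]
Since $\beta\chi(\beta)\le c$, the subtracted term is at most $\chi(\beta)\kappa_c(h_Z)$.

Let $P_y$ be the law of $Z$ given $Y=y$, and let $P'(k)\propto P_y(k)e^{\bar\beta(h_k+i_u(k;y))}$. By \eqref{eq:var}, the first term of $\tilde G_\beta(y)$ is at least
\[
E_{P'}[\chi(\beta)h_Z+i_u(Z;y)]-\beta^{-1}D(P'\|P_y).
\]
If $\bar\beta>0$, then $\lambda$ has no mass at $0$. If $\bar\beta=0$, then $P'=P_y$, and the bound holds for all $\beta$ with the last term omitted. In both cases its integral against $\lambda$ is $\kappa_{\bar\beta}(h_Z+i_u(Z;Y)\mid Y=y)$. Therefore
\begin{equation}\label{eq:target}
\int\tilde G_\beta(y)\,\lambda(d\beta)\ge g_{\bar\beta}(y)-\epsilon/4 .
\end{equation}

\emph{A token that approximates it.} Put $v=e^\beta/(1+e^\beta)$, so that
\[
\tanh(\nu\beta/2)=s(v):=\frac{v^\nu-(1-v)^\nu}{v^\nu+(1-v)^\nu}.
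\]
The probability vector $\omega_k(v)\propto u_ke^{cs(v)h_k}$ is smooth and positive on $[0,1]$, and $\omega(\frac12)=u$. By \eqref{eq:gw},
\begin{equation}\label{eq:bern}
\beta\,\tilde G_\beta(y)=\ln\sum_{k:f_k(y)>0}\omega_k(v)\,e^{(1+\beta)i_u(k;y)} .
\end{equation}

Let $T$ be binomial with parameters $(j,\frac12)$, and let $P(Z=k\mid T)=\omega_k(T/j)$. Then $E[e^{\beta T};Z=k]/Ee^{\beta T}=\omega^j_k(v)$, the Bernstein polynomial of degree $j$ of $\omega_k$. So the gain of this token is given by \eqref{eq:bern}, with $\omega^j$ in place of $\omega$ and $\omega^j(\frac12)$ in place of $u$.

The Bernstein polynomials of a $C^1$ function converge to it in $C^1$. The right side of \eqref{eq:bern} vanishes at $\beta=0$, and its derivative in $\beta$ converges pointwise and boundedly on $[0,\infty)$ as $j\to\infty$. Hence $G_\beta(y)\to\tilde G_\beta(y)$ boundedly on $[0,\infty)$. At $\beta=\infty$ the convergence follows from $\omega^j(\frac12)\to u$. The possible outputs do not depend on $j$. Dominated convergence and \eqref{eq:target} now give \eqref{eq:good} for large $j$.
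\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:dom}}
\begin{proof}
Let $\sigma=b\sqrt j$ and $t_0=ES'+3\sigma$. When the law of $S'$ is tilted by $e^{\beta S'}$, the summands stay independent, so the variance is at most $\sigma^2/4$. We claim that
\[
P(S\ge t)\le P(S'\ge t-3\sigma)\qquad\text{for }t\ge t_0 .
\]
We may assume $t\le\sup S$, and then $t\le\sup S'$. Choose $\beta>0$ so that the tilted mean of $S'$ is $t-2\sigma$. The derivative of the tilted mean is the tilted variance, so $\beta\sigma^2/4\ge\sigma$. By Chebyshev's inequality, $S'\in[t-3\sigma,t-\sigma]$ with tilted probability at least $3/4$. Since $\beta\sigma\ge4$,
\[
P(S'\ge t-3\sigma)\ge\tfrac34e^{-\beta(t-\sigma)}Ee^{\beta S'}\ge e^{-\beta t}Ee^{\beta S}\ge P(S\ge t).
\]
Integrating the claim gives $E(S-t)_+\le E(S'+3\sigma-t)_+$ for $t\ge t_0$. For $t<t_0$,
\[
E(S-t)_+\le t_0-t+E(S'-ES')_+\le ES'+4\sigma-t\le E(S'+4\sigma-t)_+ . \qedhere
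\]
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:main}}
\begin{proof}
Proposition~\ref{prop:conv} gives $\limsup V_N(\theta)/N\le\rho(\theta)$. For the other direction, fix $\epsilon>0$.

The gains of a finitely valued token are continuous on $[0,\infty]$. So the measures $\lambda$ for which a given token satisfies \eqref{eq:good} form a weakly open set. The probability measures on $[0,\infty]$ form a weakly compact set. By Lemma~\ref{lem:choose}, there is thus a finite list of $J$ tokens such that, for every $\lambda$, one of them satisfies \eqref{eq:good}.

Let $b>0$ bound all $|G_\beta(y)|$, and the lengths of the ranges of all $T$ and $T^y$, for this list. Choose a finite set $\mathcal B\subset[0,\infty]$ such that every $\beta$ has a $\beta'\in\mathcal B$ with $|G_\beta(y)-G_{\beta'}(y)|\le\epsilon$ for all tokens in the list and all possible $y$. Put $\delta=2\epsilon/b^2$.

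\emph{One block.} Fix a block length $\ell$. Take $\ell$ independent copies of each of the $J$ tokens, and let $S$ be the sum of all their first components. Suppose that a block starts with a score $\xi\succeq c+S$, for a number $c$. This holds initially with $c=-\sup S$.

Let $\Gamma_t(\beta)$ be the sum of the gains $G_\beta$ over the first $t$ stages of the block. At the next stage, form the weights $\lambda_t(\beta)\propto e^{-\delta\Gamma_t(\beta)}$ on $\mathcal B$. Choose an unused token that satisfies \eqref{eq:good} for $\lambda_t$, and apply Lemma~\ref{lem:use}, with $R$ equal to $c$ plus the other summands. After $t$ stages the score satisfies $\xi\succeq c+S_t$, where $S_t$ is obtained from $S$ by replacing each used $T$ by $T^y$. By additivity,
\[
\kappa_\beta(S_t)=\kappa_\beta(S)+\Gamma_t(\beta).
\]
Let $\Gamma=\min_{\beta\in[0,\infty]}\Gamma_\ell(\beta)$. Lemma~\ref{lem:dom}, applied to $S_\ell-\Gamma$, shows that the next block can start with $c$ replaced by $c+\Gamma-4b\sqrt{J\ell}$.

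\emph{The gain of a block.} Define
\[
\Phi_t=-\frac1\delta\ln\Big(\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}e^{-\delta\Gamma_t(\beta)}\Big).
\]
Then $\Phi_0=0$ and $\Phi_\ell\le\Gamma+\ell\epsilon+\delta^{-1}\ln|\mathcal B|$. By Hoeffding's lemma,
\[
\Phi_{t+1}-\Phi_t=-\frac1\delta\ln\int e^{-\delta G_\beta(Y)}d\lambda_t\ge\int G_\beta(Y)\,d\lambda_t-\epsilon .
\]
Given the past, the measurement $Y$ has the law that appears in \eqref{eq:good}, because the operating point is that of the token. The tower rule gives, conditionally on the earlier blocks,
\[
\kappa_{-\theta}(\Gamma)\ge\ell(\rho(\theta)-3\epsilon)-\delta^{-1}\ln|\mathcal B| .
\]

\emph{Many blocks.} By \eqref{eq:score}, at stage $t$ of a block the entropy reduction is at least $c+ES+\Gamma_t(0)$. So $L_N$ is at least the sum of $\Gamma-4b\sqrt{J\ell}$ over the completed blocks, minus $(J+1)\ell b$. Another use of the tower rule yields
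\[
\liminf_{N\to\infty}\frac{V_N(\theta)}N\ge\rho(\theta)-3\epsilon-\frac{\delta^{-1}\ln|\mathcal B|+4b\sqrt{J\ell}}{\ell}.
\]
Let $\ell\to\infty$, and then $\epsilon\to0$.
\end{proof}

\noindent\textbf{Two inequalities for teams}

\smallskip
Let $f'^{(m)}\in\mathcal F(f^{(m)})$ for each $m$. Their product $q'$ lies in $\mathcal F(q)$. Let $u$ be a joint operating point with marginals $u^{(m)}$. By \eqref{eq:var}, \eqref{eq:change} and the subadditivity of entropy, for every $h$,
\begin{equation}\label{eq:sub}
\begin{split}
\kappa_{-\theta}(g_0(Y))&\le\varphi(u;q')+\theta^{-1}D(q'\|q\mid u)\\
&\le\sum_m\big\{\varphi(u^{(m)};f'^{(m)})+\theta^{-1}D(f'^{(m)}\|f^{(m)}\mid u^{(m)})\big\}.
\end{split}
\end{equation}
In the other direction, take a product operating point, and let $h$ be a sum of one term for each sensor. Then $g_\beta(Y)$ is a sum of independent single-sensor terms. So, for independent sensors with any numbers of regions,
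\begin{equation}\label{eq:super}
\rho_\beta(\theta)\ge\sum_m\rho^{(m)}_\beta(\theta).
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop:path}}
\begin{proof}
Taking $f'^{(m)}=f^{(m)\circ}$ in \eqref{eq:sub} gives $\rho_0(\infty)\le\varphi^\circ$. The upper bound follows from Proposition~\ref{prop:conv}.

For the lower bound, consider one sensor, and let $C$ be the capacity of $f^\circ$. We show that it has a token with
\begin{equation}\label{eq:renew}
T^y\succeq T+C\ \text{ for every possible }y,\qquad \sup T-ET\le1 .
\end{equation}
If $f^\circ$ has a single output, take $T=0$ and $Z=0$. Otherwise take the token \eqref{eq:token}. The optimal operating point $u$ of $f^\circ$ has positive entries, and it satisfies the capacity conditions \cite[Theorem 4.5.1]{Gallager}
\begin{equation}\label{eq:kkt}
\sum_yf^\circ_k(y)\,i_u(k;y)=C,\qquad k=0,1 .
\end{equation}
Here we used that $i_u(k;y_\pm)$ is the same for $f$ and $f^\circ$.

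Let $a=P(Z=1\mid Y=y)$, so that $e^{i_u(1;y)}=a/u_1$ and $e^{i_u(0;y)}=(1-a)/u_0$. The variable $u_0u_1e^{T^y}$ equals $\zeta(1-a)$ with probability $1-a$, and $(1-\zeta)a$ with probability $a$. Its density is therefore $1/(a_+-a_-)$ times the sum of the indicators of the intervals
\[
[\,a_-(1-a),\ a_+(1-a)\,]\qquad\text{and}\qquad[\,(1-a_+)a,\ (1-a_-)a\,].
\]
For $a=a_-$, and also for $a=a_+$, these intervals meet end to end and have union $[a_-(1-a_+),\,a_+(1-a_-)]$. So $T^{y_-}$ and $T^{y_+}$ have the same law.

This common law is then also the unconditional law of $T+i_u(Z;Y)$ when $Y$ is drawn from $f^\circ_Z$. By \eqref{eq:kkt}, that variable has conditional mean $T+C$ given $(T,Z)$. Hence
\[
T^{y_\pm}\succeq T+C,\qquad ET^{y_\pm}=ET+C .
\]

For the other outputs, fix $t$ and write
\[
E(T^y-t)_+=E\Big[a\Big(T+\ln\frac a{u_1}-t\Big)_+\,\Big|\,Z=1\Big]+E\Big[(1-a)\Big(T+\ln\frac{1-a}{u_0}-t\Big)_+\,\Big|\,Z=0\Big].
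\]
The right side is convex in $a\in[0,1]$, since $a(s+\ln a)_+=\max\{0,\,as+a\ln a\}$ is convex for every $s$. It takes equal values at $a_-$ and $a_+$, so it is at least as large outside $(a_-,a_+)$. By the choice of $y_\pm$, no output has $a$ in this open interval. This proves the first part of \eqref{eq:renew}.

Finally, $e^{T^{y_+}}$ is uniform on an interval in $[0,\infty)$, so $ET^{y_+}\ge\sup T^{y_+}-1$. Together with $\sup T+C\le\sup T^{y_+}$ and $ET+C=ET^{y_+}$, this proves the second part.

For the team, take these tokens independently. Let $T$ be the sum of their first components and $Z$ the vector of their labels. Then $T^y\succeq T+\varphi^\circ$ for every possible $y$, and $\sup T-ET\le M$. Since $\xi_0=0\succeq T-\sup T$, Lemma~\ref{lem:use} with constant $R$ gives, by induction,
\[
\xi_n\succeq n\varphi^\circ+T-\sup T
\]
after every possible measurement sequence. Taking means and using \eqref{eq:score} gives $L_n\ge n\varphi^\circ-M$.

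With binary outputs, each sensor either has $f^\circ=f$ or has capacity zero. So $\varphi^\circ=\varphi^*$, and the operating point maximizes $\varphi(\cdot\,;q)$ at every stage. Hence $EL_n=n\varphi^*$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:nonad}}
\begin{proof}
For real $\tau$, let $c_k=\sum_ye^{\tau y}f_k(y)$ and $f^\tau_k(y)=e^{\tau y}f_k(y)/c_k$. Let $C(\tau)$ be the capacity of $f^\tau$. We first show that $C'(0)\ne0$.

Let $u$ be the unique optimal operating point of $f$. Put $t_{ky}=u_kf_k(y)(i_u(k;y)-\varphi^*)$, with $t_{ky}=0$ when $f_k(y)=0$. The capacity conditions give $t_{k0}+t_{k1}=0$. By the envelope theorem,
\[
C'(0)=\sum_{k,y}u_kf_k(y)(y-f_k(1))\,i_u(k;y)=t_{01}+t_{11}.
\]
If this vanishes, then $t_{00}=t_{11}$ and $t_{01}=t_{10}$. Let $x_{ky}=u_k\eta_u(y)$. There is $\Delta\ne0$ such that $u_kf_k(y)$ equals $x_{ky}+\Delta$ for $k=y$, and $x_{ky}-\Delta$ otherwise. For either sign, the function
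\[
x\mapsto(x\pm\Delta)\big(\ln(1\pm\Delta/x)-\varphi^*\big)
\]
has derivative $\ln(1\pm\Delta/x)\mp\Delta/x-\varphi^*<0$. So $x_{00}=x_{11}$ and $x_{01}=x_{10}$. Then $u$ and $\eta_u$ are uniform, which forces $f_0(1)=f_1(0)$, contrary to the assumption.

Let $s=\ln(c_1/c_0)$. Its derivative at $\tau=0$ is $f_1(1)-f_0(1)\ne0$. Hence there are $\alpha,s_0>0$ such that $C(\tau)\le\varphi^*-\alpha|s|$ as $s$ ranges over one of the intervals $[0,s_0]$ and $[-s_0,0]$.

Under a non-adaptive policy, the label vector $\mathbf Z$ is a function of $X$, with some law $P_{\mathbf Z}$. For a possible sequence $\mathbf y$, let
\[
F(\mathbf y)=D(p_N\|p_0)=D(P_{\mathbf Z\mid\mathbf y}\|P_{\mathbf Z}).
\]
Then $L_N\le F(\mathbf y)+H(p_0)+\ln\sup p_0$.

Tilt the joint law of $(\mathbf Z,\mathbf Y)$ by $\exp(\tau\sum_nY_n)$. The posteriors do not change, the channel becomes $f^\tau$, and $P_{\mathbf Z}$ is tilted by $\exp(s\sum_nZ_n)$. Let $\Psi(s)=N^{-1}\kappa_s(\sum_nZ_n)$, which lies in $[0,1]$. The tilted law of $\mathbf Z$ has relative entropy $Ns^2\Psi'(s)$ with respect to $P_{\mathbf Z}$. The tilted mean of $F$ is the sum of this relative entropy and the tilted mutual information. So
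\[
\min_{\mathbf y}F(\mathbf y)\le NC(\tau)+Ns^2\Psi'(s).
\]
Suppose that $\min F\ge N(\varphi^*-\delta)$. Then $\Psi'(s)\ge\alpha/(2|s|)$ on the part of our interval where $|s|\ge2\delta/\alpha$. Integration gives $\frac\alpha2\ln\frac{\alpha s_0}{2\delta}\le1$. This is false for a small enough $\delta$ that depends only on $f$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:bool}}
\begin{proof}
Using the minimizers of \eqref{eq:psi} in \eqref{eq:sub} gives $\rho(\theta)\le\rho_0(\theta)\le\sum_m\psi(\theta;f^{(m)})$. For $\theta=\infty$, the last sum is at most $\varphi^\circ$, which equals $\rho(\infty)$ by Propositions~\ref{prop:main} and~\ref{prop:path}.

Let $\theta$ be finite. By \eqref{eq:super}, it suffices to prove $\rho_\beta(\theta)\ge\psi(\theta;f)$ for one sensor and every $\beta$. We may assume $f_0\ne f_1$, since otherwise both sides vanish.

\emph{The case $\beta=0$.} Fix $u$ with positive entries, and let $a_y=P(Z=1\mid Y=y)$. The function $g_0(y)$ depends on $h$ only through the term $(h_1-h_0)(a_y-u_1)$, and $a_y-u_1$ takes both signs. So $Ee^{-\theta g_0(Y)}$ has a minimizer in $h_1-h_0$. There, the law $\eta'\propto\eta_ue^{-\theta g_0}$ satisfies $E_{\eta'}a_Y=u_1$. This says that $f'=(\eta'/\eta_u)f$ lies in $\mathcal F(f)$. By \eqref{eq:var} and \eqref{eq:change},
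\[
\kappa_{-\theta}(g_0(Y))=\varphi(u;f')+\theta^{-1}D(f'\|f\mid u).
\]
The right side is continuous in $(u,f')$, concave in $u$ and convex in $f'$. Thus $\rho_0(\theta)$ is at least its max--min value, which is $\psi(\theta;f)$ by the minimax theorem.

\emph{The case $\beta>0$.} In \eqref{eq:gw}, any positive probability vectors $u$ and $w$ can occur together. Fix such a $w$, write $g=g_\beta$, and put $\alpha=\theta(1+\beta)/\beta$. Then
\[
Ee^{-\theta g(Y)}=\sum_y\eta_u(y)^{1+\alpha}\Big(\sum_kw_kf_k(y)^{1+\beta}\Big)^{-\theta/\beta}
\]
is strictly convex in $u_1$, with derivative
\[
(1+\alpha)\sum_y(f_1(y)-f_0(y))\big(e^{-\theta g(y)}-1\big).
\]
As $u_1\to0$, $e^{-\theta g}$ tends to $(w_0+w_1(f_1/f_0)^{1+\beta})^{-\theta/\beta}$. This is below $1$ where $f_1>f_0$, and above $1$ where $f_1<f_0$. So the derivative is negative at $u_1=0$, and by symmetry it is positive at $u_1=1$. The minimizer $u$ is therefore interior and unique, and it depends continuously on $w$.

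At this $u$, let $v=\kappa_{-\theta}(g(Y))\le\rho_\beta(\theta)$ and $\mu=e^{\theta(v-g)}$. We have $\sum_y\mu\eta_u=1$, and the vanishing derivative gives $\sum_y\mu f_0=\sum_y\mu f_1$. Hence $f'=\mu f$ lies in $\mathcal F(f)$. Put
\[
c_k=\sum_yf'_k(y)\,e^{\beta(i_u(k;y)-g(y))}.
\]
By \eqref{eq:gw}, $w_0c_0+w_1c_1=1$. By Jensen's inequality,
\[
D(f'_k\|\mu\eta_u)+\theta^{-1}D(f'_k\|f_k)=v+\sum_yf'_k(y)\big(i_u(k;y)-g(y)\big)\le v+\beta^{-1}\ln c_k .
\]
Every operating point $\tilde u$ satisfies $\varphi(\tilde u;f')\le\sum_k\tilde u_kD(f'_k\|\mu\eta_u)$. Consequently,
\[
\psi(\theta;f)\le\rho_\beta(\theta)+\beta^{-1}\ln\max(c_0,c_1).
\]
If $c_0=c_1$ for some $w$, both equal $1$ and we are done. Otherwise, by continuity, the same $c_k$ is the larger for all $w$. Since $c_k\le1/w_k$, letting $w_k\to1$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:tail}}
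\begin{proof}
Markov's inequality gives $P(L_N\le Nr)\le\exp\{\theta(Nr-\kappa_{-\theta}(L_N))\}$. By Proposition~\ref{prop:main}, the optimal exponent is at least $\mathcal E(r)$.

Using $f^{(m)\circ}$ in \eqref{eq:psi} shows that $\theta(\rho(\theta)-\varphi^\circ)$ is bounded above. So $\mathcal E$ is finite on $(\varphi^\circ,\infty)$. It is nonnegative and convex, and hence continuous there. Fix $r'$ with $\varphi^\circ<r'<r$. For every joint operating point $u$, the minimax theorem, \eqref{eq:sub} and Proposition~\ref{prop:bool} give
\[
\min_{\substack{q'\in\mathcal F(q)\\ \varphi(u;q')\le r'}}D(q'\|q\mid u)
=\sup_{\theta\ge0}\ \min_{q'\in\mathcal F(q)}\big\{D(q'\|q\mid u)+\theta(\varphi(u;q')-r')\big\}\le\mathcal E(r').
\]

Take any policy. Define a law $P'$ on its possible measurement sequences by drawing $Y_n$ from $\mu_n\eta_u$, where $u$ is the current operating point and $\mu_nq$ is a minimizer on the left. By Proposition~\ref{prop:conv} and \eqref{eq:change}, $E_{P'}L_N\le Nr'$. Also $L_N\ge-c$, where $c=\ln\operatorname{vol}(\mathcal X)-H(p_0)\ge0$. Markov's inequality gives
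\[
P'(L_N\le Nr)\ge1-\frac{Nr'+c}{Nr+c}\longrightarrow1-\frac{r'}r>0 .
\]

Next, $\ln(dP'/dP)=\sum_n\ln\mu_n(Y_n)$. Under $P'$, the terms have conditional means at most $\mathcal E(r')$. Their conditional second moments $\sum_y\eta_u\mu_n\ln^2\mu_n$ are uniformly bounded, because $\mu_n(y)\le1/\max_kq_k(y)$. By Chebyshev's inequality, for each $\epsilon>0$ the sum is at most $N(\mathcal E(r')+\epsilon)$ with $P'$-probability tending to one, uniformly over policies. For large $N$, every policy therefore has
\[
P(L_N\le Nr)\ge\tfrac12(1-r'/r)\,e^{-N(\mathcal E(r')+\epsilon)} .
\]
Let $N\to\infty$, and then $\epsilon\to0$ and $r'\to r$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:prec}}
\begin{proof}
Given the past, the precision modes and their costs are fixed. By Propositions~\ref{prop:conv} and~\ref{prop:bool}, the net reward of a joint stage has conditional $\kappa_{-\theta}$ at most the stated sum. Likewise, that of a sequential turn of sensor $m$ is at most the $m$th term. The tower rule gives the upper bound in both cases.

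For the lower bound, keep each sensor in a maximizing mode and apply Propositions~\ref{prop:main} and~\ref{prop:bool}. A joint policy is also a sequential policy.
\end{proof}

\end{document}
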